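\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Vex}{Vex}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Who Should Hide Its Maneuverability? Exact Saddle Points of a Deceptive Linear-Quadratic Pursuit-Evasion Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which robot in a pursuit-evasion game should conceal its maneuverability, and for how long, when the cost does not reward deception as such.
We study a zero-sum, noise-free, $K$-stage game between two single integrators with constant scalar gains, quadratic effort costs, and a terminal miss cost, under the usual concavity condition.
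Beliefs are Bayesian, and strategies may be nonlinear, history-dependent, and random.
We obtain four results, the first three for one-sided private information.
First, if the stages are short, an evader with private maneuverability reveals it with his first move in every saddle point.
Second, a pursuer's secret lasts at most until an explicit deadline, and lasts that long with positive probability. For any finite set of types, the deadline depends on the prior only through the most maneuverable possible type.
Third, for two pursuer types we give the unique equilibrium play in closed form. The agile type imitates the sluggish one and breaks cover at a stage whose distribution is explicit.
Finally, as the stages become short, the value of the evader's secret vanishes against a pursuer of known type. It stays positive against a pursuer with two private types, provided that the horizon exceeds an explicit threshold and one of his two types is nearly immobile.
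\end{abstract}

\renewcommand{\abstractname}{Note to Practitioners}
\begin{abstract}
A vehicle that moves slowly may be unable to move faster, or it may be waiting.
In the idealized engagement studied here, such a disguise pays for the pursuer and not for an evader who faces a known pursuer.
The evader can compute the stage by which the disguise must end from an upper bound on the pursuer's capability, if that bound is one of her possible types.
The formulas assume opposed objectives and constant isotropic gains. For a fixed number of stages, the strategies remain nearly optimal under small process noise.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{robot} discloses what it can do through the way it moves.
An opponent who sees only positions cannot tell a weak actuator at high effort from a strong actuator at low effort, so a robot can keep its capability secret at the price of moving inefficiently.
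Huang and Zhu \cite{HZ} built a dynamic game framework for such situations. In their case study the pursuer's maneuverability is private, and deception is measured by the \textit{stage of truth revelation} and the \textit{Price of Deception} (PoD).
Under Bayesian learning they approximate the equilibrium by a receding-horizon policy that plans as if beliefs were frozen.
A robot that plans in this way ignores what its motion teaches the opponent.
We ask what happens when it takes this into account. Who hides its maneuverability, which type imitates which, and what determines the stage of truth revelation?

Three features make the question difficult.
First, the type multiplies the control, so the value of a secret depends on the state that both robots steer.
Second, the informed robot may randomize, and the belief then takes values other than the prior and certainty.
Third, the uninformed robot must be protected against all trajectories, including those that no type is expected to follow.

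We answer the question for the zero-sum, noise-free case of the pursuit-evasion model in \cite{HZ}, with a terminal miss cost and no target.
Throughout, we impose the standard concavity condition of the complete-information game (Assumption \ref{as:main}).
Let $d$ be the weight of the miss distance, and let $a_1$ and $a_2$ be the maneuverabilities of the pursuer and the evader.
The two roles turn out to be different.
If only the evader has a private type and $da_1\le1$, he reveals it with his first move (Theorem \ref{th:evader}).
If only the pursuer has one, let $a_1^H$ be her largest possible maneuverability and let $n^*$ be the least integer $n\ge1$ such that
\begin{equation}\label{eq:nstar}
\Big(\frac1d-(n-1)a_2\Big)\Big(\frac1d-na_2\Big)<n(n+1)\,a_1^Ha_2 .
\end{equation}
In every saddle point, the largest possible value of the stage of truth revelation is exactly $1+\max\{K-n^*,0\}$ (Theorem \ref{th:deadline}).
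Neither the probabilities of the types nor the maneuverabilities of the other types enter this number.
If every type of pursuer is more maneuverable than the evader, the PoD tends to an explicit limit above one as $K\to\infty$ (Proposition \ref{pr:pod}).

For two types of pursuer, as in \cite{HZ}, we find the value and the unique equilibrium play in closed form (Theorem \ref{th:two}).
The sluggish type never randomizes. The agile type copies her and breaks away at a rate that holds the evader's belief on a moving threshold.
Finally, we show that one secret can give value to another.
In the limit of short stages the evader gains nothing from privacy against a known pursuer. Against a pursuer with two private types he gains a positive amount, if the horizon is long enough and one of his two types is nearly immobile (Theorem \ref{th:counter}).

\subsection{Related Works}
The complete-information game is a discrete-time relative of the game of Ho, Bryson, and Baron \cite{HBB}; see \cite{BO}.
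The closest work on private capability is by Milzman and Maity \cite{MM}, who treat continuous-time zero-sum Linear-Quadratic (LQ) games with two possible control matrices.
They restrict the players to pure linear feedback, so that the types pool until a deterministic time, and they obtain candidate equilibria by optimizing this time.
They leave open the existence of equilibria, optimality for each type, and privacy on both sides.
Our dynamics are more special than theirs. For these dynamics we remove the restriction on strategies, construct saddle points that are optimal for each type, and determine when pure strategies fail.
Shishika et al. \cite{Shi} show that attackers can put a turret in a dilemma by moving below their top speed, and \cite{HC} studies a hidden top speed in the homicidal chauffeur game.

Convexification and the splitting of beliefs are due to Aumann and Maschler \cite{AM}. Dual games that track a vector of guarantees were developed by De Meyer \cite{DM} and, for differential games, by Cardaliaguet \cite{Car}.
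Ghimire et al. \cite{Ghi} derive primal and dual Bellman recursions with finitely supported strategies and solve them numerically.
Theorem \ref{th:value} adapts these ideas to our game, and we claim no novelty for its method. Our contribution is the solution of the resulting recursion.
The analytic benchmark used in \cite{Ghi} is Hexner's game \cite{Hex}. There the secret is a target, the state drops out of the information problem, and revelation occurs at a deterministic time.
Beliefs that follow a moving boundary are familiar from reputation models \cite{KW} and from games without a physical state \cite{CR}.

\subsection{Notations and Organization of the Paper}
We write $\|\cdot\|$ for the Euclidean norm, $\Delta(\Theta)$ for the simplex of distributions on a finite set $\Theta$, and $\Vex g$ for the largest convex function below $g$.
A superscript $k$ is a stage, and a subscript $n=K-k$ counts the stages that remain.
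Section \ref{sec:model} defines the game.
Section \ref{sec:ric} derives its Riccati equations and treats any finite number of types.
Section \ref{sec:two} solves the two-type case and studies counter-deception. Section \ref{sec:con} concludes.

\section{Pursuit-Evasion with Private Maneuverability}\label{sec:model}
Robot $1$ is the pursuer (she) and robot $2$ is the evader (he).
They start at distinct points of a Euclidean space and move simultaneously according to $x_i^{k+1}=x_i^k+\tilde B_iu_i^k$, $k=0,\dots,K-1$, with scalars $\tilde B_i>0$.
The pursuer pays the evader
\begin{equation}\label{eq:pay}
d\|x_1^K-x_2^K\|^2+\sum_{k=0}^{K-1}\big(f_1\|u_1^k\|^2-f_2\|u_2^k\|^2\big),\qquad d,f_1,f_2>0 .
\end{equation}
Both robots observe the history $h^k$ of positions up to stage $k$. Neither observes the other's control.
A displacement $y$ costs robot $i$ the amount $\|y\|^2/a_i$, and we call $a_i:=\tilde B_i^2/f_i$ its \textit{maneuverability}.

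Until Section \ref{sec:counter}, exactly one robot is \textit{informed}.
Its maneuverability is determined by a private type $\theta$ in a finite set $\Theta$ with $|\Theta|\ge2$, drawn from a commonly known prior $p^0$ of full support.
Distinct types have distinct maneuverabilities. The most and the least maneuverable types are $H$ and $L$.

\begin{assumption}[\textbf{Concavity}]\label{as:main}
For every type and every $n=1,\dots,K$, we have $1/d+(n-1)a_1>na_2$.
\end{assumption}
This says that the evader's stage problems are strictly concave under complete information.

\subsection{Reduced Form and Equilibrium Concept}
Let $x^k:=x_1^k-x_2^k$, and let $u^k$ and $v^k$ be the changes of $x^k$ caused by the informed and the uninformed robot.
Let $c_\theta$ and $r$ be the reciprocals of their respective maneuverabilities, so that $c_H\le c_\theta\le c_L$.
Put $q:=d$ if the pursuer is informed and $q:=-d$ if the evader is.
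In both cases the informed robot minimizes, and its opponent maximizes, the expectation of
\begin{equation}\label{eq:J}
J:=q\|x^K\|^2+\sum_{k=0}^{K-1}\big(c_\theta\|u^k\|^2-r\|v^k\|^2\big),\qquad x^{k+1}=x^k+u^k+v^k .
\end{equation}

A \textit{strategy} gives each move as a Borel function of $h^k$, a private random seed, and the robot's own type.
The seeds and the type are independent.
To keep expectations finite, we require each move to be bounded by a constant times $\|h^k\|$ plus a square-integrable function of the seed.
A \textit{saddle point} is a pair of mutual best responses, and its components are called \textit{optimal}.
Since $p^0$ has full support, every type best responds in a saddle point.
Any perfect Bayesian equilibrium is a saddle point, so our statements about all saddle points do not depend on a choice of off-path beliefs.

\subsection{Belief Dynamics and Deception Metrics}
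Given a pair of strategies, let $p^k\in\Delta(\Theta)$ be the conditional law of $\theta$ given $h^k$.
We use two metrics from \cite{HZ}. We take the first with zero tolerance, and the second for the pursuer's cost without the normalizing shift.

\begin{definition}[\textbf{Stage of Truth Revelation}]
The stage $k^{tr}$ is the first $k$ at which $p^k$ is a vertex of $\Delta(\Theta)$, or $K+1$ if there is none.
\end{definition}

\begin{definition}[\textbf{Price of Deception}]
$\mathrm{PoD}_K$ is the expected equilibrium payment \eqref{eq:pay} when $\theta$ is announced before play, divided by the same quantity when $\theta$ is private.
\end{definition}

\section{Convexified Riccati Equations}\label{sec:ric}
For $c+s>0$ and $m<r$, put $\Psi(c,s):=cs/(c+s)$ and $\Phi(m):=rm/(r-m)$. Completing squares gives
\begin{align}
c\|u\|^2+s\|y+u\|^2&=\Psi(c,s)\|y\|^2+(c+s)\|u+\Psi(c,s)y/c\|^2,\label{eq:sq1}\\
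m\|x+v\|^2-r\|v\|^2&=\Phi(m)\|x\|^2-(r-m)\|v-\Phi(m)x/r\|^2.\label{eq:sq2}
\end{align}
Both maps are nondecreasing in each argument, $\Psi(c,s)\le s$, and $\Phi$ is convex. For $s\neq0$, $\Psi$ is strictly concave in $c$.

\paragraph{Complete information}
For a known $c\in[c_H,c_L]$, the Riccati equations $S_0=q$, $M_n=\Psi(c,S_{n-1})$, $S_n=\Phi(M_n)$ have the solution
\begin{equation}\label{eq:complete}
S_n(c)=\Big(\frac1q+\frac nc-\frac nr\Big)^{-1},\qquad M_n(c)=\frac{c}{A_nc+n},\qquad A_n:=\frac1q-\frac{n-1}{r}.
\end{equation}
Assumption \ref{as:main} gives $-c<S_{n-1}(c)<r$ for $1\le n\le K$. Both $S_n$ and $M_n$ have the sign of $q$.

\paragraph{Private information}
For $p\in\Delta(\Theta)$ let $c(p):=\sum_\theta p_\theta c_\theta$. Starting from $s_0:=q$, define
\begin{equation}\label{eq:ric}
g_n(p):=\Psi\big(c(p),s_{n-1}(p)\big),\qquad m_n:=\Vex g_n,\qquad s_n:=\Phi(m_n).
\end{equation}
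Monotonicity and induction give
\begin{equation}\label{eq:bounds}
M_n(c_H)\le m_n(p)\le g_n(p)\le M_n(c(p)),\qquad -c_H<s_{n-1}(p)<r,\qquad 1\le n\le K,
\end{equation}
so the recursion is well defined.
On a simplex, $\Vex$ preserves continuity and the values at the vertices.
Thus $m_n$ and $s_n$ are continuous and convex, and they agree with \eqref{eq:complete} at the vertices.
For $1\le n<K$ we have $g_{n+1}(p)=F(c(p),m_n(p))$, where
\begin{equation}\label{eq:F}
F(c,m):=\Psi(c,\Phi(m))=\Big(\frac1m+\frac1c-\frac1r\Big)^{-1}=\frac{rcm}{D(c,m)},\qquad D(c,m):=rc+rm-cm .
\end{equation}
On the box $[c_H,c_L]\times[M_n(c_H),M_n(c_L)]$ we have $D=(r-m)(c+\Phi(m))>0$, and $F$ is smooth, increasing in $m$, and strictly concave in $c$.

\paragraph{Optimal splittings}
An \textit{optimal $n$-splitting} of $p$ is a distribution $\mu$ on $\Delta(\Theta)$ with mean $p$ and $\int g_n\,d\mu=m_n(p)$.
A finitely supported one exists by Carath\'eodory's theorem.
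The mean of any $\mu$ lies in the relative interior of the convex hull $Z_\mu$ of its support.
If $\mu$ is optimal, equality holds in $\int g_n\,d\mu\ge\int m_n\,d\mu\ge m_n(p)$, and therefore
\begin{equation}\label{eq:contact}
g_n=m_n\text{ on the support of }\mu,\qquad m_n\text{ is affine on }Z_\mu .
\end{equation}

\subsection{Value and Saddle Points}
\begin{theorem}\label{th:value}
The game \eqref{eq:J} has a saddle point, and its value is $s_K(p^0)\|x^0\|^2$.
In every saddle point the following holds almost surely at each stage $k$, with $n=K-k$. The law of $p^{k+1}$ given $h^k$ is an optimal $n$-splitting of $p^k$, and
\begin{equation}\label{eq:moves}
v^k=\frac{s_n(p^k)}{r}\,x^k,\qquad u^k=-\frac{g_n(p^{k+1})}{c(p^{k+1})}\Big(1+\frac{s_n(p^k)}{r}\Big)x^k .
\end{equation}
\end{theorem}

\begin{proof}
\textit{Step 1: the informed robot's guarantee.}
Call a random sequence $p^0,\dots,p^K$ a \textit{plan} if, given $p^0,\dots,p^k$, the type has law $p^k$ and the law of $p^{k+1}$ is an optimal $(K-k)$-splitting of $p^k$.
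Plans exist: to split $p$ into points $\hat p$ with weights $\mu(\hat p)$, type $\theta$ selects $\hat p$ with probability $\mu(\hat p)\hat p_\theta/p_\theta$.
Let the informed robot draw a plan privately and play the $u^k$ of \eqref{eq:moves}.
Condition on $p^0,\dots,p^k$ and on the opponent's seed, and put $\bar v:=s_n(p^k)x^k/r$ and $y:=x^k+\bar v$. For every $v$,
\begin{multline}\label{eq:upper}
\E\big[c_\theta\|u^k\|^2+s_{n-1}(p^{k+1})\|x^k+u^k+v\|^2\big]-r\|v\|^2\\
=s_n(p^k)\|x^k\|^2-\big(r-\E s_{n-1}(p^{k+1})\big)\|v-\bar v\|^2 .
\end{multline}
Indeed, $c_\theta$ may be replaced by $c(p^{k+1})$, so the two sides agree at $\bar v$ by \eqref{eq:sq1} and \eqref{eq:sq2}.
They have the same quadratic part, and the gradient of the left side at $\bar v$ is $2m_n(p^k)y-2r\bar v=0$.
Summing over $k$ and using \eqref{eq:bounds} gives $\E J\le s_K(p^0)\|x^0\|^2$. Equality holds only if $v^k=\bar v$ almost surely at each stage.

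\textit{Step 2: the uninformed robot's guarantee.}
Let $\Lambda_n$ be the set of $\lambda\in\mathbb R^\Theta$ with $\lambda\cdot p\le s_n(p)$ for all $p$.
We claim that, given $\lambda\in\Lambda_n$, the uninformed robot can make the payoff of the last $n$ stages from state $x$ at least $\lambda_\theta\|x\|^2$, for every $\theta$ and along every path.
This is clear for $n=0$.
For $n\ge1$, the function $m_n(p)(1+\gamma)^2-r\gamma^2-\lambda\cdot p$ is convex in $p$ and uniformly strongly concave in $\gamma\in\mathbb R$. Its maximum over $\gamma$ is $s_n(p)-\lambda\cdot p\ge0$.
By the minimax theorem, the maximin point $\gamma$ makes it nonnegative for all $p$.
This point is unique and continuous in $\lambda$. It is bounded, because it equals $s_n(p)/r$ at a minimax point $p$.
Play $v=\gamma x$. For any $u$, with $x^+:=x+u+v$, identity \eqref{eq:sq1} yields
\[
c(p)\|u\|^2+s_{n-1}(p)\|x^+\|^2\ge m_n(p)\|x+v\|^2\ge(\lambda\cdot p)\|x\|^2+r\|v\|^2\quad\text{for all }p .
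\]
If $x^+\ne0$, the vector $\lambda^+_\theta:=(\lambda_\theta\|x\|^2+r\|v\|^2-c_\theta\|u\|^2)/\|x^+\|^2$ thus lies in $\Lambda_{n-1}$, and we continue with it.
If $x^+=0$, the numerators are nonpositive, and we continue with a fixed element of $\Lambda_{n-1}$.
This proves the claim.
Since $p^0$ is interior and $s_K$ is convex, some $\lambda\in\Lambda_K$ has $\lambda\cdot p^0=s_K(p^0)$.
With Step 1, this gives the value and a saddle point.

\textit{Step 3: all saddle points.}
Let $(\sigma_I,\sigma_U)$ be a saddle point, where $\sigma_I$ is the informed robot's strategy.
Define a reply $\bar\sigma_U$ to $\sigma_I$ stage by stage: compute the posterior $p^k$ and play the $v^k$ of \eqref{eq:moves}.
Under $(\sigma_I,\bar\sigma_U)$, with $y=x^k+v^k$,
\[
\E\big[c_\theta\|u^k\|^2+s_{n-1}(p^{k+1})\|x^{k+1}\|^2\,\big|\,h^k\big]\ge\E[g_n(p^{k+1})|h^k]\,\|y\|^2\ge m_n(p^k)\|y\|^2=s_n(p^k)\|x^k\|^2+r\|v^k\|^2 .
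\]
Summing gives $\E J\ge s_K(p^0)\|x^0\|^2$. As $\sigma_I$ is optimal, all these inequalities are almost surely equalities.
The first equality gives the $u^k$ of \eqref{eq:moves}.
Then $y$ and $x^{k+1}$ are positive multiples of $x^k$, so $y\ne0$ by induction, and the second equality says that the splitting is optimal.
By \eqref{eq:moves}, $h^k$ and $(p^0,\dots,p^k)$ determine each other, so the posteriors form a plan.

Run the strategy of Step 1 with this plan against $\sigma_U$.
Since $\sigma_U$ is optimal, \eqref{eq:upper} forces it to play $\bar v$.
The resulting history is independent of the seed of $\sigma_U$ and has the same law as under $(\sigma_I,\bar\sigma_U)$.
Hence $\sigma_U$ agrees with $\bar\sigma_U$ for almost every such history and almost every seed.
By induction on $k$, the pairs $(\sigma_I,\sigma_U)$ and $(\sigma_I,\bar\sigma_U)$ generate the same play.
\end{proof}

\begin{remark}[\textbf{Small Noise}]
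Add to the dynamics in \eqref{eq:J} independent zero-mean noises $w^k$ with $\E\|w^k\|^2\le\nu^2$, and let only the states be observed.
The guarantee of Step 1 worsens by at most $K\nu^2\max_{n,p}|s_n(p)|$.
In Step 2 the robot treats $u^k+w^k$ as the opponent's move and loses at most $K\nu^2c_L$.
For fixed $K$, the two strategies are therefore an $O(\nu^2)$-saddle point of the noisy game.
\end{remark}

\subsection{A Secant Identity and Immediate Revelation}
The map $F$ preserves the family of curves $c/(\alpha c+t)$. The following identity describes what it does to their secants. For $t>0$ put
\begin{equation}\label{eq:chi}
\chi(\alpha,t):=\frac{rc_H\,\alpha(\alpha-1/r)}{t(t+1)} .
\end{equation}

\begin{lemma}[\textbf{Secant Identity}]\label{le:sec}
Let $\Gamma(c)=c/(\alpha c+t)$ and $\Gamma^+(c)=c/((\alpha-1/r)c+t+1)$ with $t>0$.
Let $c',c''>0$ be points at which both curves are finite, all four values having the same sign.
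Let $\ell$ and $\ell^+$ be the secants of $\Gamma$ and $\Gamma^+$ at $c',c''$, or the tangents if $c'=c''$.
Then their slopes $\beta,\beta^+$ are positive, and wherever $D(c,\ell(c))\ne0$,
\begin{equation}\label{eq:sec}
F(c,\ell(c))-\ell^+(c)=\frac{\beta\beta^+}{D(c,\ell(c))}\,(c-c')(c-c'')\Big(c-\chi(\alpha,t)\frac{c'c''}{c_H}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:line}
\ell(c)=\frac{tc+\alpha c'c''}{(\alpha c'+t)(\alpha c''+t)},
\end{equation}
and likewise for $\ell^+$. Hence the slopes are positive.
The polynomial $rc\,\ell(c)-\ell^+(c)D(c,\ell(c))$ is a cubic with leading coefficient $\beta\beta^+$.
It vanishes at $c'$ and $c''$ because $1/\Gamma^+=1/\Gamma+1/c-1/r$.
Its constant term is $-r\ell(0)\ell^+(0)=-\beta\beta^+\chi(\alpha,t)(c'c'')^2/c_H$, which determines the third root.
The case $c'=c''$ follows by continuity.
\end{proof}

\begin{proposition}\label{pr:affine}
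Let $1\le n\le K$, and suppose that $\chi(A_j,j)\ge1$ for $1\le j<n$.
Then $m_n(p)=\sum_\theta p_\theta M_n(c_\theta)$, and $g_n(p)>m_n(p)$ unless $p$ is a vertex.
Hence the only optimal $n$-splitting is full revelation.
\end{proposition}

\begin{proof}
It suffices to show that $\psi_n(p):=g_n(p)-\sum_\theta p_\theta M_n(c_\theta)$, which vanishes at the vertices, is positive elsewhere.
For $n=1$ this is the strict concavity of $\Psi(\cdot,q)$.
Suppose that it holds for $n$ and that $\chi(A_n,n)\ge1$.
On an edge whose types have coefficients $c'<c''$, apply Lemma \ref{le:sec} with $(\alpha,t)=(A_n,n)$.
The third root is at least $c''$, so $\psi_{n+1}>0$ inside the edge.

Now let $p$ have at least three types in its support.
Since $m_n$ is affine, it is constant on some line through $p$ within the face spanned by these types.
On that line $\psi_{n+1}$ is concave, because $F$ is concave in $c$.
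The line leaves the face at two points of smaller support, which cannot both be vertices.
Induction on the size of the support gives $\psi_{n+1}(p)>0$.
\end{proof}

\begin{theorem}[\textbf{The Evader Does Not Hide}]\label{th:evader}
Let the evader be informed, and let $da_1\le1$. In every saddle point, $k^{tr}=1$ almost surely. Moreover, $s_K(p^0)=\Phi\big(\sum_\theta p^0_\theta M_K(c_\theta)\big)$.
\end{theorem}

\begin{proof}
Here $q=-d$ and $r=1/a_1$.
Assumption \ref{as:main} gives $-A_n=1/d+(n-1)/r>n/c_H$, and $da_1\le1$ gives $-A_{n+1}\ge(n+1)/r$.
Since $A_{n+1}=A_n-1/r$, we get $\chi(A_n,n)>1$ for $1\le n<K$.
Apply Proposition \ref{pr:affine} and Theorem \ref{th:value}.
\end{proof}

This conclusion should not be carried over to general dynamics. With time-varying, direction-dependent gains, the evader in the numerical example of \cite{MM} does benefit from pooling.

\subsection{The Pursuer's Deadline}
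From now on the pursuer is informed, so $q=d$.
The integer $n^*$ in \eqref{eq:nstar} is the least $n\ge1$ with $\chi(A_n,n)<1$.
We have $A_1>0$, and $A_j>0$ together with $\chi(A_j,j)\ge1$ implies $A_{j+1}>0$. Hence $n^*$ is finite and $A_{n^*}>0$.

Put $\rho:=\sqrt{r/c_H}$. For $1\le n\le K$ we have $0<M_n(c_H)<r$, so the quadratic equation
\begin{equation}\label{eq:kappa}
r(1-\kappa_n^2)=M_n(c_H)(1+\rho\kappa_n)^2
\end{equation}
has a unique root $\kappa_n\in(0,1)$. Define the \textit{critical curve} $\Gamma_n$ by
\begin{equation}\label{eq:crit}
\alpha_n:=\frac{1}{M_n(c_H)(1+\rho\kappa_n)},\qquad t_n:=\rho\kappa_nc_H\alpha_n,\qquad \Gamma_n(c):=\frac{c}{\alpha_nc+t_n}.
\end{equation}
It is strictly concave for $c>0$.
The curves $c/(\alpha c+t)$ through the point $(c_H,M_n(c_H))$ are those with $\alpha=\bar\alpha_n(t):=1/M_n(c_H)-t/c_H$.
The parameters $t=t_n$ and $t=n$ give $\Gamma_n$ and $M_n$.
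At any $c>c_H$, the reciprocal of such a curve is a strictly decreasing affine function of $t$.

\begin{lemma}\label{le:crit}
Let $1\le n\le K$.
\begin{enumerate}
\item[(i)] $\alpha_n>1/r$ and $\chi(\alpha_n,t_n)=1$.
\item[(ii)] $\chi(\bar\alpha_n(t),t)\ge1$ for $0<t\le t_n$, and $\chi(\bar\alpha_n(t),t)<1$ for $t_n<t\le n$. In particular, $t_{n^*}<n^*$ if $n^*\le K$.
\item[(iii)] If $n<K$, $c>c_H$, and $\Gamma_n(c)<m<r$, then $F(c,m)>\Gamma_{n+1}(c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Equation \eqref{eq:kappa} reads $r\alpha_n(1-\kappa_n^2)=1+\rho\kappa_n$. Equivalently, $r\alpha_n-1=\rho\kappa_n(t_n+1)$. Multiplying by $c_H\alpha_n$ gives (i).

For (ii), write $\alpha=\bar\alpha_n(t)$.
On the range where $\alpha\ge1/r$, which contains $t_n$, the ratio $\chi(\alpha,t)$ is strictly decreasing in $t$.
If $0\le\alpha<1/r$, then $\chi\le0$.
Let $\alpha<0$ and $t\le n$. We have $1/r-\alpha<t/c_H$ because $M_n(c_H)<r$.
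We also have $-\alpha<t/r$, because this inequality is affine in $t$ and holds at $t=0$ and at $t=n$.
Hence $\chi<t/(t+1)$.

For (iii), $F(c,\Gamma_n(c))$ is the curve through $(c_H,M_{n+1}(c_H))$ with the positive parameters $(\alpha_n-1/r,\,t_n+1)$.
By (i) and \eqref{eq:chi}, $\chi(\alpha_n-1/r,t_n+1)<1$, so $t_n+1>t_{n+1}$ by (ii).
Therefore $F(c,m)>F(c,\Gamma_n(c))>\Gamma_{n+1}(c)$.
\end{proof}

\begin{theorem}[\textbf{Deadline}]\label{th:deadline}
Let the pursuer be informed, and put $k^*:=1+\max\{K-n^*,0\}$.
In every saddle point, $k^{tr}\le k^*$ almost surely and $\Pr(k^{tr}=k^*\,|\,\theta=H)>0$.
\end{theorem}

\begin{proof}
Proposition \ref{pr:affine} applies to every $n\le\min\{n^*,K\}$, which gives $k^{tr}\le k^*$. This settles the case $K\le n^*$.
Let $\bar k:=K-n^*\ge1$. It remains to prove that $\Pr(0<p^{\bar k}_H<1)>0$.
We show that any group of types that has separated from $H$ lies above the critical curve, and then that $H$ would gain by joining such a group.

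\textit{Step 1.} We claim that for $1\le k\le\bar k$ and $n=K-k$,
\begin{equation}\label{eq:above}
m_n(p^k)>\Gamma_n(c(p^k))\quad\text{almost surely on the event }\{p^k_H=0\}.
\end{equation}
We use backward induction on $k$. Fix $h^k$ in this event, outside a null set, and let $\mu$ be the conditional law of $p^{k+1}$.
Every $p\in Z_\mu$ has $p_H=0$, and hence $c(p)>c_H$.
We first note that $\mu$-almost every $p$ satisfies $m_n(p)>\Gamma_n(c(p))$.
For $n=n^*$, such a $p$ is a vertex, and the inequality follows from $t_{n^*}<n^*$.
For $n>n^*$, \eqref{eq:contact} gives $m_n(p)=F(c(p),m_{n-1}(p))$, and we use the induction hypothesis and Lemma \ref{le:crit}(iii).

By \eqref{eq:contact}, the map $p\mapsto(c(p),m_n(p))$ is affine on $Z_\mu$.
Its image is a convex set $Z'$ in the plane, and the image $P$ of $p^k$ lies in the relative interior of $Z'$.
Applying \eqref{eq:contact} at stage $k-1$ gives $g_{n+1}(p^k)=m_{n+1}(p^k)$.
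Thus $g_{n+1}$, which is smooth on $Z_\mu$, has an affine minorant on $Z_\mu$ that is exact at the relative interior point $p^k$.
This minorant must be its tangent. Consequently,
\begin{equation}\label{eq:tangent}
F\text{ lies on or above its tangent plane at }P\text{ throughout }Z'.
\end{equation}
Since $F$ is strictly concave in $c$, the set $Z'$ cannot be two-dimensional. It is a point or a segment.

Suppose that $P$ lies on or below $\Gamma_n$.
It is an average of points strictly above $\Gamma_n$, so $c$ is not constant on $Z'$, and $Z'$ has points strictly above $\Gamma_n$ on both sides of $P$.
By strict concavity of $\Gamma_n$, the line $\ell$ containing $Z'$ is a secant or a tangent of $\Gamma_n$ at points $c'\le c(p^k)\le c''$ interior to the range of $c$ on $Z'$.
Apply Lemma \ref{le:sec}. By Lemma \ref{le:crit}(i), the third root is $c'c''/c_H>c''$.
So $F(c,\ell(c))-\ell^+(c)$ is nonnegative at $c(p^k)$, negative just left of $c'$, and negative just right of $c''$.
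Such a function has no affine minorant that is exact at $c(p^k)$. This contradicts \eqref{eq:tangent} and proves \eqref{eq:above}.

\textit{Step 2.} Let $0\le k<\bar k$ and $n=K-k$. Fix $h^k$ with $0<p^k_H<1$, outside a null set, and suppose that $p^{k+1}_H\in\{0,1\}$ with conditional probability one.
The support of the splitting then contains the vertex $H$ and a point $\hat p$ with $\hat p_H=0$ that satisfies \eqref{eq:above} at stage $k+1$.
Put $\hat c:=c(\hat p)$. By \eqref{eq:above} and \eqref{eq:bounds},
\[
\Gamma_{n-1}(\hat c)<m_{n-1}(\hat p)\le M_{n-1}(\hat c).
\]
Hence the curve $c/(\alpha c+t)$ through $(c_H,M_{n-1}(c_H))$ and $(\hat c,m_{n-1}(\hat p))$ has $t_{n-1}<t\le n-1$. By Lemma \ref{le:crit}(ii), $\chi(\alpha,t)<1$.

Parametrize the segment from $H$ to $\hat p$ by $c$, and apply Lemma \ref{le:sec} at $c_H$ and $\hat c$.
On this segment $m_{n-1}\le\ell$ by convexity, and $m_n=\ell^+$ by \eqref{eq:contact}.
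The third root in \eqref{eq:sec} is less than $\hat c$. Just left of $\hat c$ we therefore get $g_n\le F(c,\ell(c))<\ell^+(c)=m_n$, which is impossible.
Thus $\Pr(0<p^k_H<1)>0$ implies $\Pr(0<p^{k+1}_H<1)>0$, and induction from $k=0$ completes the proof.
\end{proof}

\begin{remark}[\textbf{Distinguishability}]
In the noisy, general-sum experiments of \cite{HZ}, the truth emerges sooner when the types are farther apart or the initial belief is more accurate.
In the present game neither factor moves the deadline once $a_1^H$ is fixed.
The most maneuverable type sets the deadline however improbable she is.
\end{remark}

\subsection{The Price of Deception over Long Horizons}
\begin{proposition}\label{pr:pod}
Let the pursuer be informed, with $c_L<r$ and $d<r$, so that Assumption \ref{as:main} holds for every $K$. Put $\phi(c):=rc/(r-c)$. Then
\[
\lim_{K\to\infty}\mathrm{PoD}_K=\frac{\sum_\theta p^0_\theta\,\phi(c_\theta)}{\phi(c(p^0))}>1 .
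\]
For two types the limit equals
\[
1+\frac{r\,p^0_Hp^0_L\,(c_L-c_H)^2}{c(p^0)(r-c_H)(r-c_L)} .
\]
\end{proposition}

\begin{proof}
Choose $C\ge0$ with $\phi(c_L)/(1+C)\le M_1(c_H)$, and let $\underline m_n(p):=\phi(c(p))/(n+C)$.
These functions are convex, $\underline m_1\le m_1$, and $F(c(p),\underline m_n(p))=\underline m_{n+1}(p)$.
By induction, $\underline m_K\le m_K\le s_K$.
Also, $s_K(p)\le S_K(c(p))\le\phi(c(p))/K$ by \eqref{eq:bounds}.
Hence $Ks_K(p^0)\to\phi(c(p^0))$, while $KS_K(c_\theta)\to\phi(c_\theta)$.
The limit exceeds one because $\phi$ is strictly convex. The last formula follows by substitution.
\end{proof}

To leading order, the pursuer performs like a known pursuer whose maneuverability is the harmonic mean of her possible ones.
The limit is unbounded as $c_L\uparrow r$.
A policy that separates the types at stage $0$ forfeits this whole factor, because the evader can wait one stage and then secure $\sum_\theta p_\theta^0M_K(c_\theta)\|x^0\|^2$.

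\section{A Pursuer with Two Types}\label{sec:two}
Let $\Theta=\{H,L\}$ and $K>n^*$. We identify a belief $p$ with the number $c=c(p)\in[c_H,c_L]$.

\subsection{Closed-Form Equilibrium}
Put $b_n:=c_L$ for $n\le n^*$. With $\kappa_n$ from \eqref{eq:kappa}, define
\begin{equation}\label{eq:zb}
z_n:=\frac{A_{n^*}c_Hc_L}{n^*}\prod_{j=n^*}^{n-1}\kappa_j^2,\qquad
\ell_n(c):=M_n(c_H)\frac{c+z_n}{c_H+z_n},\qquad
b_{n+1}:=\max\{c_H,\rho\kappa_nz_n\}
\end{equation}
for $n^*\le n\le K$. Let $\pi_n:=(c_L-b_n)/(c_L-c_H)$ be the probability of $H$ under the belief $b_n$.

\begin{theorem}[\textbf{Pool, Then Break Cover}]\label{th:two}
We have $0=\pi_{n^*}<\pi_{n^*+1}\le\dots\le\pi_K\le1$. For $n^*\le n\le K$,
\begin{equation}\label{eq:closed}
m_n(c)=\begin{cases}
\ell_n(c), & c_H\le c\le b_n,\\[2pt]
\Big(\dfrac1{\ell_j(c)}+(n-j)\Big(\dfrac1c-\dfrac1r\Big)\Big)^{-1}, & b_{j+1}\le c\le b_j,\quad n^*\le j<n .
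\end{cases}
\end{equation}
All saddle points generate the same law of play, with the moves \eqref{eq:moves}.
Until $H$ is revealed, the probability of $H$ at stage $k\ge1$ is $\bar p^k:=\min\{p^0_H,\pi_{K-k+1}\}$.
Type $L$ moves deterministically and has $k^{tr}=K-n^*+1$.
Type $H$ makes the same displacements as $L$ until she reveals herself by a strictly longer one, and
\begin{equation}\label{eq:law}
\Pr(k^{tr}>k\,|\,\theta=H)=\frac{\bar p^k}{1-\bar p^k}\cdot\frac{1-p^0_H}{p^0_H},\qquad 1\le k\le K .
\end{equation}
\end{theorem}

\begin{proof}
\textit{Step 1: the thresholds.}
Let $\hat b_{n+1}:=\rho\kappa_nz_n>0$. Then $\hat b_{n+2}/\hat b_{n+1}=\kappa_n\kappa_{n+1}<1$.
Since $t_{n^*}<n^*$, we have $\alpha_{n^*}>A_{n^*}$, and so $\hat b_{n^*+1}=(t_{n^*}/n^*)(A_{n^*}/\alpha_{n^*})c_L<c_L$.
This gives the ordering of the $\pi_n$.

\textit{Step 2: a double root.}
By \eqref{eq:line} and \eqref{eq:crit}, $\ell_n$ is the secant of $\Gamma_n$ at $c_H$ and $\hat b_{n+1}$.
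The corresponding line $\ell^+$ passes through $(c_H,M_{n+1}(c_H))$ and is proportional to $c+z$, where, by Lemma \ref{le:crit}(i),
\[
z=\frac{(\alpha_n-1/r)c_H\hat b_{n+1}}{t_n+1}=\frac{t_n\hat b_{n+1}}{r\alpha_n}=\kappa_n^2z_n .
\]
Thus $\ell^+=\ell_{n+1}$. With $\beta_n$ denoting the slope of $\ell_n$, Lemma \ref{le:sec} gives
\begin{equation}\label{eq:double}
F(c,\ell_n(c))-\ell_{n+1}(c)=\frac{\beta_n\beta_{n+1}}{D(c,\ell_n(c))}\,(c-c_H)(c-\hat b_{n+1})^2 .
\end{equation}

\textit{Step 3: convexity of the curved pieces.}
For $i\ge1$ let $G(c):=(1/\ell_j(c)+i/c-i/r)^{-1}$. Differentiating twice gives
\[
G''(c)=\frac{2iG(c)^3}{rc^3}\Big(i+\frac{c^3-rz_j^2}{\beta_j(c+z_j)^3}\Big).
\]
For $c\ge b_{j+1}$ we have $c^3\ge c_H\hat b_{j+1}^2=r\kappa_j^2z_j^2$.
By \eqref{eq:kappa} we also have $\beta_j(c+z_j)^3\ge M_j(c_H)(\hat b_{j+1}+z_j)^2=r(1-\kappa_j^2)z_j^2$.
So the fraction inside the parentheses is at least $-1$. Wherever $G>0$,
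\begin{equation}\label{eq:convex}
G''(c)\ge\frac{2i(i-1)G(c)^3}{rc^3}\quad\text{for }c\ge b_{j+1},\text{ with strict inequality for }c>b_{j+1}.
\end{equation}

\textit{Step 4: induction.}
We show that \eqref{eq:closed} holds and that $m_n$ is continuously differentiable.
For $n=n^*$ this follows from Proposition \ref{pr:affine} and \eqref{eq:line}.
Assume it for some $n<K$. Then $g_{n+1}=F(c,m_n(c))$ is positive and continuously differentiable.
On $[b_{n+1},c_L]$ it is given by the second line of \eqref{eq:closed} with $n+1$ in place of $n$, so it is strictly convex there by \eqref{eq:convex}.
If $b_{n+1}=c_H$, then $m_{n+1}=g_{n+1}$, as required.
Otherwise \eqref{eq:double} shows that $g_{n+1}$ exceeds $\ell_{n+1}$ on $(c_H,b_{n+1})$, meets it at $c_H$, and is tangent to it at $b_{n+1}$.
Replacing $g_{n+1}$ by this chord yields a continuously differentiable convex minorant, which is therefore $\Vex g_{n+1}$.

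\textit{Step 5: the play.}
For $n>n^*$, the set where $g_n=m_n$ is $\{c_H\}\cup[b_n,c_L]$, and $m_n$ is strictly convex on $[b_n,c_L]$.
By \eqref{eq:contact}, the optimal $n$-splitting is unique: a belief in $(c_H,b_n)$ splits into $c_H$ and $b_n$, and any other belief stays where it is.
By Proposition \ref{pr:affine}, the same holds for $n\le n^*$.
Theorem \ref{th:value} now determines the law of play and gives the sequence $\bar p^k$.
Type $L$ never induces the belief $c_H$, so she follows this sequence with probability one, and Bayes' rule gives \eqref{eq:law}.
Finally, by \eqref{eq:moves}, the length of a displacement at a splitting is proportional to $\ell_n(c)/c=\beta_n(1+z_n/c)$. This is larger at $c_H$ than at $b_n$.
\end{proof}

\begin{remark}[\textbf{Randomization Is Necessary}]
By \eqref{eq:law}, the stage at which $H$ is revealed is random exactly when $p^0_H>\pi_{n^*+1}$.
In that case the pursuer has no pure optimal strategy. In particular, pooling until a fixed stage and then separating is not optimal.
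\end{remark}

\subsection{Short Stages}
Fix a duration $T$ and rates $a_H>a_L>0$ and $e>0$ with $1/d+T(a_L-e)>0$.
In the \textit{short-stage regime}, $\varepsilon:=T/K$, the pursuer's maneuverability is $\varepsilon a_\theta$, the evader's is $\varepsilon e$, and $K\to\infty$ with $p^0$ fixed.
Assumption \ref{as:main} holds for large $K$. Put
\[
R(\tau,a,e):=\frac{1}{1/d+\tau(a-e)},\qquad \tau^*:=\frac{1}{d\,(e+\sqrt{a_He})}.
\]

\begin{corollary}\label{co:limit}
In the short-stage regime with $T>\tau^*$, we have $\varepsilon n^*\to\tau^*$. If $n\le K$ and $\varepsilon n\to\tau\in[\tau^*,T]$, then $\pi_n$ tends to
\[
\pi(\tau):=\min\Big\{1,\ \frac{a_H}{a_H-a_L}\Big[1-\exp\Big(-(\sqrt{a_H}+\sqrt e)^2\int_{\tau^*}^{\tau}R(\xi,a_H,e)\,d\xi\Big)\Big]\Big\}.
\]
Moreover,
\begin{equation}\label{eq:gap}
\limsup_{K\to\infty}s_K(p^0)<\sum_\theta p^0_\theta R(T,a_\theta,e).
\end{equation}
\end{corollary}

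\begin{proof}
At $\tau=\varepsilon n$, the left side of \eqref{eq:nstar} minus the right side is $(1/d-\tau e)^2-\tau^2a_He+O(\varepsilon)$.
The main term is positive on $[0,\tau^*)$ and changes sign at $\tau^*$. Hence $\varepsilon n^*\to\tau^*$.
Since $\rho=\sqrt{a_H/e}$, it follows that $\rho z_{n^*}/c_L=\rho A_{n^*}/(\varepsilon n^*a_H)\to1$.
By \eqref{eq:kappa}, $\ln\kappa_n^2=-\varepsilon(\sqrt{a_H}+\sqrt e)^2R(\varepsilon n,a_H,e)+O(\varepsilon^2)$ uniformly in $n$.
Summing these logarithms in \eqref{eq:zb} gives $\pi(\tau)$.

For \eqref{eq:gap}, let $N:=\lfloor(n^*+K)/2\rfloor$ and view $m_K$ as a convex function of $p_H$.
On $[0,\pi_N]$ it consists of pieces with $i\ge K-N$.
By \eqref{eq:convex}, its second derivative there is at least $2(K-N)(K-N-1)(c_L-c_H)^2M_K(c_H)^3/(rc_L^3)$.
This bound and $\pi_N$ both have positive limits.
Hence $m_K(p^0)$ stays a fixed positive distance below the chord $\sum_\theta p^0_\theta M_K(c_\theta)$.
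Finally, $s_K-m_K=O(\varepsilon)$ and $M_K(c_\theta)\to R(T,a_\theta,e)$.
\end{proof}

If $p^0_H\le\pi(T)$, then by \eqref{eq:law} the time at which $H$ breaks cover has a limit law without atoms. The randomization is thus not an artifact of discrete time.

\begin{example}
Let $d=e=a_L=T=1$, $a_H=4$, and $p^0_H=1/2$.
Then $\tau^*=1/3$ and $\pi(\tau)=\min\{1,\frac43(1-8(1+3\tau)^{-3})\}$.
In the limit, both types move identically until time $0.554$, to three decimals.
The agile type breaks cover at a random time between $0.554$ and $2/3$. The sluggish type is identified at time $2/3$.
\end{example}

\subsection{One Secret against Another}\label{sec:counter}
Huang and Zhu \cite{HZ} examine numerically whether a second deception can offset a first.
In our game the evader's secret becomes valuable because the pursuer has one.
Let the evader's rate be $e$ with probability $\omega\in(0,1)$ and $e_0\in(0,e)$ otherwise, independently of the pursuer's type.
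His \textit{gain from privacy} is the supremum of the expected payments that he can guarantee when his rate is private, minus the expected value of the game when his rate is announced.

\begin{theorem}[\textbf{Counter-Deception}]\label{th:counter}
Consider the short-stage regime with $T>\tau^*$.
\begin{enumerate}
\item[(i)] If the pursuer's type is public, the evader's gain from privacy is $O(1/K)$.
\item[(ii)] If the pursuer's type is private, there is $\bar e>0$ such that, for all $e_0\in(0,\bar e)$ and $\omega\in(0,1)$, his gain from privacy has a positive lower limit as $K\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Theorem \ref{th:evader}, whose hypothesis holds for large $K$.
In its notation the gain is $\big[\E\,\Phi(M_K)-\Phi(\E M_K)\big]\|x^0\|^2$, with expectations over the evader's type.
Here $M_K$ is bounded, and $\Phi(m)=m+O(1/K)$ for bounded $m$.

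For (ii), the mobile evader pretends to be immobile, which induces the pursuer to show her type.
Normalize $\|x^0\|=1$.
By \eqref{eq:gap} and the convexity of $s_K$, there is $\eta>0$ such that, for large $K$, the values with announced rates $e$ and $e_0$ are at most
\begin{equation}\label{eq:public}
\sum_\theta p^0_\theta R(T,a_\theta,e)-3\eta\qquad\text{and}\qquad\sum_\theta p^0_\theta R(T,a_\theta,e_0),
\end{equation}
respectively. Put $R^\delta_\theta:=(1/d+Ta_\theta-(T-\delta)e)^{-1}$.
Fix $\delta_0\in(0,T/4)$ such that $R^\delta_\theta\ge R(T,a_\theta,e)-\eta$ for $\delta\le2\delta_0$, and let $\delta\in[\delta_0,2\delta_0]$ be a multiple of $\varepsilon$.

Consider the following \textit{feint}. Both evader types stand still for time $\delta$.
Let $U$ be the pursuer's total displacement during this time. Its law does not depend on the evader's type, and her effort is at least $\|U\|^2/(\delta a_\theta)$.
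Type $e_0$ then remains still. By \eqref{eq:sq1}, his payoff is at least
\begin{equation}\label{eq:slow}
\frac{\|U\|^2}{\delta a_\theta}+R(T-\delta,a_\theta,0)\|x^0+U\|^2\ge R(T,a_\theta,0)+\frac{\|U-U_\theta\|^2}{\delta a_\theta},
\end{equation}
where $U_\theta:=-\delta a_\theta R(T,a_\theta,0)x^0$. The distance $\|U_H-U_L\|$ is bounded below by a positive constant independent of $K$.

Type $e$ guesses the type $\hat\theta$ for which $U_{\hat\theta}$ is nearest to $U$.
He then moves at constant velocity so as to change $x$ by the total amount $Y:=(T-\delta)e\,R(T-\delta,a_{\hat\theta},e)(x^0+U)$.
His payoff from this second phase is at least
\[
R(T-\delta,a_\theta,0)\|x^0+U+Y\|^2-\frac{\|Y\|^2}{(T-\delta)e}.
\]
If $\hat\theta=\theta$, this equals $R(T-\delta,a_\theta,e)\|x^0+U\|^2$, and his total payoff is at least $R^\delta_\theta$ by \eqref{eq:sq1}.
If $\hat\theta\ne\theta$, his total payoff is at least $-C_0(1+\|U\|^2)$ for a constant $C_0$, and $\|U-U_\theta\|\ge\|U_H-U_L\|/2$.
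In both cases it is at least
\begin{equation}\label{eq:fast}
R^\delta_\theta-C_1\|U-U_\theta\|^2,
\end{equation}
with $C_1$ independent of $K$ and $e_0$.

Choose $\omega_0\in(0,1)$ with $\omega_0C_1\le(1-\omega_0)/(2\delta_0a_H)$.
Then choose $\bar e\in(0,e)$ such that $R(T,a_\theta,\bar e)-R(T,a_\theta,0)\le\omega_0\eta$ for both $\theta$.
When \eqref{eq:slow} and \eqref{eq:fast} are averaged with weights $1-\omega_0$ and $\omega_0$, the terms in $U$ have a nonnegative sum.
Comparison with \eqref{eq:public} shows that, for $\omega=\omega_0$, the feint gains at least $2\omega_0\eta-\omega_0\eta=\omega_0\eta$ against every strategy of the pursuer.

For general $\omega$, let $\zeta:=\min\{\omega/\omega_0,(1-\omega)/(1-\omega_0)\}$.
Type $e$ uses the feint with probability $\zeta\omega_0/\omega$, and type $e_0$ uses it with probability $\zeta(1-\omega_0)/(1-\omega)$.
Otherwise each type plays an optimal strategy of the game in which his rate is announced.
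The gain is at least $\zeta\omega_0\eta$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:con}
We have determined who hides its maneuverability in a zero-sum, noise-free LQ pursuit-evasion game with constant scalar gains.
When the stages are short, an evader who faces a known pursuer reveals it at once.
A pursuer keeps her secret with positive probability until a deadline set by her most maneuverable type. With two types, her equilibrium play is unique and explicit.
Her secret can in turn give value to a secret of the evader that would otherwise be worthless in the short-stage limit.

Several questions remain open.
For three or more types we have the recursion and the deadline, but no closed form for the play.
With privacy on both sides we have only a lower bound on the evader's guarantee.
We have not treated general-sum costs, private targets, or noise of fixed size, all of which are present in \cite{HZ}.

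\end{document}
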